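Claude

*Autonomous unpublished manuscript*

Research Note

# First-order $jk$-clausal theories are PAC-learnable without a size bound on head atoms

## Abstract

De Raedt and Džeroski proved that range-restricted clausal theories with at most $k$ literals per clause, each of size at most $j$, are efficiently PAC-learnable from positive interpretations with one-sided error. We show that the size bound is needed only in the body. Head literals may have any size, depth and arity, and may be equations. Our algorithm runs in polynomial time, whatever the size of the target. At constant confidence it uses $(a+n)^k2^{O(\sqrt{\log n})}/\varepsilon$ examples, where $a$ is the number of possible body atoms and $n$ is the number of facts per example. Both the exponent $k$ and the factor $2^{\Theta(\sqrt{\log n})}$ are necessary. If negative examples are available, the size bound can be removed from the body too: it suffices to bound the numbers of literals and of distinct variables per clause.

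## 1. Introduction

In the nonmonotonic setting of inductive logic programming, also called learning from interpretations, a learner sees finite models of an unknown clausal theory. The basic positive result is due to De Raedt and Džeroski [9]. It extends Valiant's theorem on $k$-CNF [24] to the class $jk$-CT, whose clauses have at most $k$ literals of size at most $j$. The algorithm lists all such clauses and deletes those that an example refutes. The list grows exponentially with $j$, so the result excludes rules that build long lists, deep terms or wide records.

Later algorithms handle large terms by asking membership queries [1, 3]. We know of no earlier result that removes the size bound when the only information is a random sample of models.

The main result of this paper is that the bound can be removed from the heads, while keeping polynomial time, one-sided error and learning from positive examples only. There are now infinitely many clauses, and exponentially many can be nontrivially true in a single example. We represent all surviving clauses by a small equivalent theory, and we use an entropy inequality for substitutions to bound how often this theory changes. The resulting sample bound is essentially optimal, and none of the other three bounds in the definition of $jk$-CT can be dropped.

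Sections 2 and 3 define the classes and the learning model. Section 4 presents the algorithm and the main theorem, using a combinatorial lemma proved in Section 5. Section 6 gives the lower bounds. Section 7 uses negative examples to remove the size bound altogether. Section 8 covers related work.

## 2. Clausal theories with large atoms

Let $P$ and $F$ be finite sets of predicate and functor symbols. An *expression* is a term or an atom, and its *size* is its number of symbol occurrences. It is *over* $V$ if its variables belong to $V$. An *interpretation* is a finite set of ground atoms, called facts. Its size is the sum of their sizes.

A *clause* has the form $L_1,\dots,L_h\leftarrow B$. The *body* $B$ is a set of atoms, read as a conjunction. The *head* is read as a disjunction, and each head literal $L_r$ is an atom or an equation $t\doteq u$ between terms. The clause has $h+|B|$ literals. All clauses are *range-restricted*: their heads are over $\mathrm{vars}(B)$. A *theory* is a set of clauses.

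A *test* is a pair $(\theta,I)$ of a ground substitution and an interpretation. An atom $A$ *passes* it if $A\theta\in I$. An equation $t\doteq u$ passes if $t\theta$ and $u\theta$ are the same term. A head passes if one of its literals does. A clause is *true* in $I$ if its head passes every test $(\theta,I)$ with $B\theta\subseteq I$, and $I$ is a *model* of a theory if all its clauses are true in $I$.

We use two auxiliary nullary atoms that occur in no interpretation. The atom $\top$ passes every test by convention, and $\bot$ passes none.

**Definition 1.** The class $jk\text{-CT}^*$ consists of the theories in which every clause has at most $k$ literals and every *body* atom has size at most $j$. The class $k\text{-CT}_v$ consists of the theories in which every clause has at most $k$ literals and at most $v$ distinct variables.

Thus $jk\text{-CT}\subseteq jk\text{-CT}^*\subseteq k\text{-CT}_{jk}$. Neither new class limits the number of occurrences of a variable. Equations are useful in hypotheses even when the target has none.

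**Example 2.** Let $I=\{q(b,b),\,p([b,\dots,b])\}$, where the list has length $\ell$. The $3^\ell$ clauses
$$p([t_1,\dots,t_\ell])\leftarrow q(X,Y),\qquad t_i\in\{X,Y,b\},$$
are all true in $I$. Any of them could be in the target, so a learner with one-sided error that has seen only $I$ must enforce them all. Three clauses that are true in $I$ suffice:
$$X\doteq b\leftarrow q(X,Y),\qquad Y\doteq b\leftarrow q(X,Y),\qquad p([b,\dots,b])\leftarrow q(X,Y).$$

## 3. PAC-learning

A theory is identified with its set of finite models. Examples are drawn independently from an unknown distribution $D$ and labelled by a target theory $W$. The *error* of a theory is the $D$-probability that it disagrees with $W$.

**Definition 3.** A *PAC-learning algorithm* for a class takes $\varepsilon,\delta\in(0,1]$ and, for every $W$ in the class and every $D$, returns a theory in the class whose error is at most $\varepsilon$ with probability at least $1-\delta$. It has *one-sided error* if every model of its output is always a model of $W$. In learning *from positive examples*, $D$ is supported on the models of $W$, and the subroutine that draws an example is called MODEL.

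We write $m$ for the largest size of an example seen, and $n$ for the largest number of facts in an example seen. Both are taken to be at least 2. We write $a$ for the number of atoms of size at most $j$ over $jk$ fixed variables, so that
$$a\le |P|\,(|F|+jk+1)^{j-1}.$$
The parameters $j$, $k$ and $v$ are constants, and implied constants may depend on them. Logarithms are binary, except for $\ln$.

As in [9], polynomial time means polynomial in $1/\varepsilon$, $1/\delta$, $|P|$, $|F|$ and $m$. Unlike [9], we also let the number of examples depend on $n$. Theorem 13 shows that this is unavoidable for $jk\text{-CT}^*$.

## 4. Learnability result

We first describe the equations shared by a sequence $\theta_1,\dots,\theta_r$, $r\ge1$, of ground substitutions for a finite set $V$ of variables. Write $e\approx e'$ if $e\theta_i=e'\theta_i$ for all $i$. Order $V$ by increasing size of $X\theta_1$, breaking ties in a fixed way. Call $X$ *free* if there is no term $t$ over earlier variables with $X\approx t$. Let $Y$ be the set of free variables.

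**Lemma 4.**

(a) *Every expression $e$ over $V$ is $\approx$ to exactly one expression over $Y$. If $X\sigma$ denotes this expression for the variable $X$, then the one for $e$ is $e\sigma$.*

(b) *Given $V'\subseteq V$ and ground expressions $g_1,\dots,g_r$, one can find in polynomial time an $e$ over $V'$ with $e\theta_i=g_i$ for all $i$, or report that none exists. In particular, $Y$ and $\sigma$ are computable in polynomial time.*

(c) *Say that $\theta$ respects $\sigma$ if $X\theta=X\sigma\theta$ for all $X\in V$. Appending $\theta$ to the sequence either strictly enlarges $Y$ or leaves both $Y$ and $\sigma$ unchanged. In the latter case $\theta$ respects $\sigma$.*

**Proof.** (a) Existence follows by induction along the order. For uniqueness, suppose that two distinct expressions over $Y$ are $\approx$. Their first disagreement cannot be between two non-variable symbols. It therefore gives $X\in Y$ and a term $u\ne X$ over $Y$ with $X\approx u$. If $u$ is a variable, the later of the two is not free. Otherwise every variable of $u$ has a smaller image under $\theta_1$ than $X$ has, so $X$ is not free. Both cases are contradictions.

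(b) If some $X\in V'$ has $X\theta_i=g_i$ for all $i$, return it. Otherwise $e$ cannot be a variable. Fail unless all $g_i$ have the same root symbol, and then treat each argument position recursively. The number of calls is at most the size of $g_1$.

(c) The order is unchanged and $\approx$ becomes finer, so free variables stay free. If $Y$ is unchanged, then so is $\sigma$, by uniqueness in (a). Every member of the longer sequence respects its $\sigma$. $\square$

By (a), if $\theta$ respects $\sigma$ and $e\approx e'$, then $e\theta=e'\theta$.

**Definition 5.** A *trace* over $V$ is a sequence $c=((\theta_1,A_1),\dots,(\theta_r,A_r))$, $r\ge0$, such that some atom $A$ over $V$, possibly $\top$, has $A\theta_i=A_i$ for all $i$. For $r\ge1$, let $A_c$ be the unique such atom over $Y$, and put
$$\mathrm{lit}(c)=\{A_c\}\cup\{X\doteq X\sigma\mid X\in V\setminus Y\}.$$
For $r=0$ put $\mathrm{lit}(c)=\{\bot\}$. A trace *passes* a test if all of $\mathrm{lit}(c)$ does.

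Let $\bar L=L$ if $L$ is an atom, and $\bar L=\top$ if $L$ is an equation. A literal $L$ *fits* $c$ if $\bar L\theta_i=A_i$ for all $i$ and, when $L$ is $t\doteq u$, also $t\theta_i=u\theta_i$ for all $i$.

**Lemma 6.** *Let $c$ be a trace and $(\theta,I)$ a test.*

(a) *If $c$ passes the test, so does every literal that fits $c$.*

(b) *If $L$ fits $c$ and passes the test, then $\bar L\theta\in I\cup\{\top\}$, and appending $(\theta,\bar L\theta)$ to $c$ gives a trace that $L$ fits.*

(c) *Let $c'$ be a trace obtained by appending $(\theta,A)$ to $c$, with $A\in I\cup\{\top\}$. Then $c'$ passes $(\theta,I)$ and every test that $c$ passes.*

(d) *If moreover $c$ is nonempty and fails $(\theta,I)$, then $c'$ has more free variables than $c$.*

**Proof.** Here $\approx$ and $\sigma$ refer to $c$.

(a) The trace is nonempty and $\theta$ respects $\sigma$. An atom that fits is $\approx A_c$, and the two sides of an equation that fits are $\approx$. Both therefore pass.

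(b) This follows from the definitions.

(c) The equations in $\mathrm{lit}(c')$ hold under $\theta$, and $A_{c'}\theta=A$. Now let $c$ pass $(\theta',I')$. Then $\theta'$ respects $\sigma$, so the equations in $\mathrm{lit}(c')$, whose sides are $\approx$, hold under $\theta'$. The atom $A_{c'}$ fits $c$, so it passes by (a).

(d) Otherwise Lemma 4(c) and uniqueness give $\mathrm{lit}(c')=\mathrm{lit}(c)$, contradicting (c). $\square$

For traces $c_1,\dots,c_h$ over $\mathrm{vars}(B)$, let $\mathrm{cl}(B;c_1,\dots,c_h)$ be the set of all clauses $L_1,\dots,L_h\leftarrow B$ with $L_r\in\mathrm{lit}(c_r)$. Occurrences of $\bot$ are deleted, and clauses containing $\top$ are omitted. A tuple of traces *passes* a test if some component does. By distributivity, this happens exactly when all the corresponding heads pass.

The algorithm in Fig. 1 keeps a set $S_B$ of tuples for each body $B$. Its current theory $T$ is the union of the sets $\mathrm{cl}(B;c_1,\dots,c_h)$ over all $B$ and all tuples in $S_B$.

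> **Learn-Large-Heads**$(j,k,P,F,\varepsilon,\delta)$
>
> 1. Fix $jk$ variables. For each set $B$ of at most $k$ atoms of size at most $j$ over them, let $S_B$ contain one tuple, consisting of $k-|B|$ empty traces over $\mathrm{vars}(B)$.
> 2. $N:=0$; $M:=0$
> 3. repeat
>    - $I:=$ MODEL; $N:=N+1$
>    - if $I$ is not a model of $T$ then $M:=M+1$
>    - foreach $B$ and each $\theta$ for $\mathrm{vars}(B)$ with $B\theta\subseteq I$ do
>      - replace each tuple in $S_B$ that fails $(\theta,I)$ by all tuples of traces obtained by appending some $(\theta,A)$, $A\in I\cup\{\top\}$, to one component
>
>    until $N\ge\frac2\varepsilon\left(M+\ln\frac1\delta\right)$
> 4. return $T$

Fig. 1. Learning $jk\text{-CT}^*$ from positive examples.

**Theorem 7.** *Learn-Large-Heads is a polynomial-time PAC-learning algorithm for $jk\text{-CT}^*$ from positive examples, with one-sided error. It draws at most*
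$$1+\frac2\varepsilon\left((a+n)^k\,2^{C\sqrt{\log n}}+\ln\frac1\delta\right)$$
*examples, where $C$ depends only on $j$ and $k$.*

The algorithm is not told $m$ or $n$. The sample bound depends neither on the size of the target nor on the sizes of the facts in the examples. It rests on the following lemma, proved in Section 5.

**Lemma 8.** *Let $G_1,\dots,G_d$ be heads of $h\ge1$ literals over a common set of at most $v$ variables. Let $(\theta_1,I_1),\dots,(\theta_d,I_d)$ be tests with at most $n$ facts each. Suppose that each $G_i$ fails test $i$ and passes test $l$ for all $l<i$. Then, with $\kappa=h\log(32hn)$,*
$$\log d\le\kappa+20hv\sqrt\kappa+(20hv)^2.$$

**Proof of Theorem 7.**

(1) *The error is one-sided.* For each $B$ we maintain two invariants.

- Every tuple in $S_B$ passes all tests processed so far for $B$.
- Let $h=k-|B|$. If a head $(L_1,\dots,L_h)$ over $\mathrm{vars}(B)$ passes all these tests, then some $(c_1,\dots,c_h)\in S_B$ has $L_r$ fitting $c_r$ for every $r$.

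Both hold initially. Lemma 6(c) preserves the first, and Lemma 6(b) preserves the second.

By the first invariant, after each round $T$ is a theory in $jk\text{-CT}^*$ that is true in all examples seen. Conversely, take any clause of the class that is true in these examples. Rename its variables to the fixed ones and pad its head with $\bot$. By the second invariant and Lemma 6(a), it is true in every model of $T$.

Thus $T$ is equivalent to the set of *all* clauses of the class that are true in the examples. This set contains $W$. It also follows that the set of models of $T$ can only grow.

(2) *The sample bound holds.* Call a round a *mistake* if it increases $M$. For each mistake choose a clause of the current $T$, and a test from the new example on which its body holds and its head fails. That clause is true in all earlier examples.

Hence the mistakes whose chosen clause has body $B$ satisfy the hypothesis of Lemma 8, after padding with $\bot$, for $h=k-|B|$ and $v=jk$. If $h=0$, there is at most one such mistake. There are at most $a^b$ bodies with $b$ atoms, so
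$$M\le\sum_{b=0}^k a^b\,n^{k-b}\,2^{C\sqrt{\log n}}\le(a+n)^k\,2^{C\sqrt{\log n}}.$$
A further example is drawn only while the stopping condition fails, which gives the bound.

The algorithm halts with probability one even if $n$ is unbounded on the support of $D$. Indeed, a repeated example is never a mistake, and $N$ draws from a countable set almost surely contain $o(N)$ distinct values.

(3) *The error is at most $\varepsilon$ with probability at least $1-\delta$.* Imagine the loop running forever. Let $p_i$ be the error of $T$ before round $i$, and $M_N$ the number of mistakes after $N$ rounds. By (1), $p_i$ is nonincreasing and is the conditional probability of a mistake in round $i$. Since $1-p(1-e^{-1})\le e^{-p/2}$, the sequence
$$\exp\Big(\tfrac12\sum_{i\le N}p_i-M_N\Big)$$
is a nonnegative supermartingale starting at 1. By Ville's inequality, it ever reaches $1/\delta$ with probability at most $\delta$. If it does not, then $Np_{N+1}/2<M_N+\ln(1/\delta)$ for all $N$. At the stopping time this gives $p_{N+1}<\varepsilon$.

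(4) *The time is polynomial.* A trace is extended only at a test that it fails. By Lemma 6(d), its length never exceeds $jk+1$. The tuples created for one body therefore form a tree of depth at most $k(jk+1)$ and out-degree at most $k(n+1)$.

By Lemma 4(b), recognizing a trace and computing $\mathrm{lit}(c)$ take polynomial time. The expressions $A_c$ and $X\sigma$ are no larger than $A_1$ and $X\theta_1$, so they have size at most $m$. Finally, there are at most $(a+1)^k$ bodies, and each has at most $n^k$ matches in an example. $\square$

**Corollary 9.** *Over a fixed alphabet, $jk\text{-CT}^*$ is polynomial-time PAC-learnable with one-sided error from $O\big((n^k+\log\frac1\delta)/\varepsilon\big)$ positive examples.*

**Proof.** For the empty body, Lemma 8 applies with $v=0$ and allows at most $(32kn)^k$ mistakes. Each of the constantly many other bodies allows at most $n^{k-1}2^{C\sqrt{\log n}}=O(n^k)$. $\square$

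## 5. Bounding the number of mistakes

One substitution can map exponentially many atoms to the same fact, as in Example 2. We show that a random substitution loses little information unless it often satisfies one fixed equation. Below, $\mathsf H$ is Shannon entropy, and an equation is regarded as an atom with predicate symbol $\doteq$.

**Lemma 10.** *Let $|V|\le v$ and $\lambda\ge8$. Let $R$ be a random expression over $V$ and $\theta$ an independent random ground substitution, both with finite support. Suppose that $\Pr[t\theta=u\theta]\le4^{-\lambda}$ for all distinct terms $t,u$ over $V$. Then*
$$\mathsf H(R\mid R\theta,\theta)\le\frac{2v}\lambda\,\mathsf H(R).$$

**Proof.**

(1) *Reduction to one symbol.* Read $R$ in prefix notation, and condition on a proper prefix $w$ of positive probability. Let $U$ be the subexpression that starts at the next symbol, $p_w$ its conditional distribution, and $Z$ its root symbol. A subscript $w$ indicates this conditioning, under which $\theta$ is still independent of $U$.

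The prefix fixes the position of $U$ in the tree, so $U\theta$ can be read off from $R\theta$. The chain rule gives
$$\mathsf H(R)=\sum_w\Pr[w]\,\mathsf H_w(Z),\qquad \mathsf H(R\mid R\theta,\theta)\le\sum_w\Pr[w]\,\mathsf H_w(Z\mid U\theta,\theta).$$
Let $\xi_X$ indicate the event $U=X$. These indicators and $U\theta$ together determine $Z$. Hence
$$\mathsf H_w(Z\mid U\theta,\theta)\le\sum_{X\in V}\mathsf H_w(\xi_X\mid U\theta,\theta).$$

(2) *The estimate for one variable.* Put
$$Q_{X,w}=\mathbb E_w\Big[\mathbf 1\{U\theta=X\theta\}\log\frac1{p_w(U)}\Big].$$
We claim that
$$\mathsf H_w(\xi_X\mid U\theta,\theta)\le\frac{\mathsf H_w(Z)+Q_{X,w}}\lambda.\tag{$*$}$$
Let $\alpha=p_w(X)$ and $\beta_\theta=p_w\{u\ne X\mid u\theta=X\theta\}$. The indicator is uncertain only when $U\theta=X\theta$. So the left side of $(*)$ equals $\mathbb E\,\varphi(\beta_\theta)$, where
$$\varphi(\beta)=\alpha\log(1+\beta/\alpha)+\beta\log(1+\alpha/\beta),$$
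with value 0 if $\alpha\beta=0$. The function $\varphi$ is concave, nondecreasing and zero at 0, and hence subadditive. Moreover $\varphi(\beta)\le\alpha+\beta$, and $\varphi(1-\alpha)=\mathsf H_w(\xi_X)\le\mathsf H_w(Z)$.

Call $u$ *common* if $p_w(u)\ge2^{-\lambda}$, and *rare* otherwise.

Suppose first that $X$ is rare. Split $\beta_\theta=\beta'+\beta''$ into the contributions of common and rare values. There are at most $2^\lambda$ common values, so $\Pr[\beta'>0]\le2^{-\lambda}$ and $\mathbb E\,\varphi(\beta')\le2^{-\lambda}\mathsf H_w(Z)$. Also,
$$\mathbb E\,\varphi(\beta'')\le\mathbb E(\alpha+\beta'')=\Pr\nolimits_w[U\text{ is rare and }U\theta=X\theta]\le Q_{X,w}/\lambda.$$
Subadditivity gives $(*)$.

Suppose next that $X$ is common. Let $\rho=1-\alpha$; we may assume $\rho>0$. Then $\mathbb E\,\beta_\theta\le4^{-\lambda}\rho$. When $\alpha+\beta\le1$ we have $\varphi(\beta)\le\beta(2+\log(1/\beta))$. Jensen's inequality therefore gives
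$$\mathbb E\,\varphi(\beta_\theta)\le\varphi(4^{-\lambda}\rho)\le4^{-\lambda}\rho\,\big(2+2\lambda+\log(1/\rho)\big).$$
Now $\mathsf H_w(Z)\ge\rho\log(1/\rho)\ge\rho\alpha\ge2^{-\lambda}\rho$. The right side is thus at most $(2\lambda+3)2^{-\lambda}\mathsf H_w(Z)$, which is at most $\mathsf H_w(Z)/\lambda$ for $\lambda\ge8$. This proves $(*)$.

(3) *Summation.* Fix $X$ and values of $R$ and $\theta$. Give each symbol occurrence in $R$ the cost $\log(1/p)$, where $p$ is its conditional probability given the preceding symbols. Prefix notation is a prefix-free code, so $\log(1/p_w(U))$ is the total cost of the symbols in that occurrence of $U$.

The occurrences $U$ with $U\theta=X\theta$ are pairwise disjoint, because a proper subterm has a strictly smaller instance. Their combined cost is therefore at most the cost of $R$, whose expectation is $\mathsf H(R)$. Hence $\sum_w\Pr[w]\,Q_{X,w}\le\mathsf H(R)$. Summing $(*)$ over $w$ with weights $\Pr[w]$, and then over $X$, finishes the proof. $\square$

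**Proof of Lemma 8.** Assume $d\ge2$, and put
$$\lambda=8h\sqrt{\log d},\qquad K=32hn\,d^{\,32hv/\lambda}.$$
Then $\lambda\ge8$ and $4^{-\lambda}\le1/(8h)$.

(1) *Passing to a subfamily.* Regard each head as having $h$ slots, initially unmarked. Start with $J=\{1,\dots,d\}$ and apply the following steps while possible.

- Suppose distinct terms $t,u$ over the current variables satisfy $t\theta_i=u\theta_i$ for more than a $4^{-\lambda}$ fraction of $i\in J$. Keep only these indices. The first disagreement of $t$ and $u$ gives a variable $X$ and a term $t'$ not containing $X$, with $X\theta_i=t'\theta_i$ for all retained $i$. Replace $X$ by $t'$ in all heads and discard $X$. This changes the outcome of no literal on a retained test.
- Suppose one literal occupies the same unmarked slot in more than a $1/K$ fraction of the heads indexed by $J$. Keep only those indices and mark the slot.

The first step occurs at most $v$ times and the second at most $h$ times. At the end,
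$$|J|\ge d\,4^{-\lambda v}K^{-h},$$
and the retained heads agree in all marked slots.

(2) *Only one index remains.* Suppose $|J|\ge2$, and choose $i,l\in J$ independently and uniformly. With probability at least $1/4$ we have $l<i$, and then $G_i$ passes test $l$. It does so in an unmarked slot, since its marked literals also belong to $G_l$. So for some unmarked slot, the literal $R$ of $G_i$ in that slot passes test $l$ with probability at least $1/(4h)$.

If $R$ is an equation, its sides are distinct, because it fails test $i$. It then passes test $l$ with conditional probability at most $4^{-\lambda}$. Consequently
$$\Pr[R\theta_l\in I_l]\ge\frac1{8h}.$$

Let $p$ be the distribution of $R$. Since the slot is unmarked, $p\le1/K$ everywhere. For fixed $l$, let $\pi_l$ be the distribution of $R\theta_l$. The facts in $I_l$ of $\pi_l$-probability below $1/(16hn)$ have total probability at most $1/(16h)$. Hence $\pi_l(R\theta_l)\ge1/(16hn)$ with probability at least $1/(16h)$. Since always $\pi_l(R\theta_l)\ge p(R)$, we obtain
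$$\mathsf H(R\mid R\theta_l,\theta_l)=\mathbb E\log\frac{\pi_l(R\theta_l)}{p(R)}\ge\frac1{16h}\log\frac K{16hn}>\frac{2v}\lambda\log d.$$
The first step no longer applies, so Lemma 10 holds for $R$ and $\theta_l$. As $\mathsf H(R)\le\log d$, this is a contradiction.

(3) *Conclusion.* We have $d\le4^{\lambda v}K^h$, that is,
$$\log d\le2\lambda v+\kappa+\frac{32h^2v}\lambda\log d=\kappa+20hv\sqrt{\log d}.$$
This implies $\sqrt{\log d}\le\sqrt\kappa+20hv$. Substituting back gives the lemma. $\square$

## 6. Lower bounds

In this section a *learner* learns from positive examples with one-sided error, with $\varepsilon\le1/4$ and $\delta\le1/2$. It may use unlimited time and any representation of hypotheses. The first lemma is a standard argument (cf. [10, 22]).

**Lemma 11.** *Let $C_1,\dots,C_d$, $d\ge2$, be clauses and $I_1,\dots,I_d$ interpretations such that $C_i$ is false in $I_l$ exactly when $i=l$. A learner for a class containing the empty theory and each $\{C_i\}$ needs $3(d-1)/(32\varepsilon)$ examples for some distribution on the $I_l$.*

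**Proof.** Take the empty target. Give $I_1$ probability $1-4\varepsilon$, and divide the rest equally among the other interpretations. A run that never draws $I_i$ is also a possible run for the target $\{C_i\}$, so its output rejects $I_i$.

Error at most $\varepsilon$ therefore requires seeing at least $3(d-1)/4$ of $I_2,\dots,I_d$. In $N$ draws, the expected number seen is at most $4\varepsilon N$. Markov's inequality gives the bound. $\square$

The next construction borrows Behrend's idea [4] of restricting digit vectors to a level set of a quadratic function. It uses a constant $0$, a unary functor $g$ and a binary functor $f$. Lists are built with $f$ and $0$.

**Lemma 12.** *For every large $z$ there is a set $S$ of at least $z\,2^{\Omega(\sqrt{\log z})}$ terms over $\{X\}$, all with root $f$, with the following property. For each $t\in S$ there is a ground substitution $\theta_t$ such that $|S\theta_t|\le z$ and $t\theta_t\ne t'\theta_t$ for all other $t'\in S$.*

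**Proof.** Write $[x]=\{0,\dots,x-1\}$. For an integer $w\ge1$, put $b=2^w$, $K=9wb$ and $Q=K+b$. Encode $y\in[Q]^3$ as the number $\langle y\rangle=y_1+y_2Q+y_3Q^2$. Let $\gamma=(l,i)$ range over $\{1,2,3\}\times[w]$. For $e\in[b]^3$, let $e_\gamma$ be bit $i$ of $e_l$.

For $e\in[b]^3$ and $u=(u_\gamma)$ with each $u_\gamma\in[K]^3$, let $t_{u,e}$ be the list whose entry $\gamma$ is $g^{\langle u_\gamma\rangle}(X)$ if $e_\gamma=1$, and $g^{\langle u_\gamma\rangle}(0)$ otherwise. These are $b^3K^{9w}$ distinct terms.

For $x\in[b]^3$, let $\theta_x=\{X/g^{\langle x\rangle}(0)\}$. The term $t_{u,e}\theta_x$ determines, and is determined by, the vectors
$$y_\gamma=u_\gamma+e_\gamma x\in[Q]^3.$$
So each $\theta_x$ produces at most $z_0=Q^{9w}<3K^{9w}$ ground terms.

Define $\mu(u)=\sum_{(l,i)}2^i\,(u_{(l,i)})_l$. Then $\mu(y)=\mu(u)+e\cdot x$. The integer $2\mu(u)+e\cdot e$ lies in $[9bK]$. Let $S_0$ consist of the terms on which it takes its most frequent value. Then
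$$|S_0|\ge\frac{b^3K^{9w}}{9bK}\ge\frac{2^w}{243w}\,z_0.$$
Suppose $t_{u,e}$ and $t_{u',e'}$ in $S_0$ have the same image under $\theta_e$. Then
$$\mu(u)+e\cdot e=\mu(u')+e'\cdot e,\qquad 2\mu(u)+e\cdot e=2\mu(u')+e'\cdot e'.$$
Twice the first equation minus the second gives $(e-e')\cdot(e-e')=0$. Hence $e=e'$, and then $u=u'$. So $\theta_e$ separates $t_{u,e}$ from the rest of $S_0$.

Choose $w$ maximal with $z_0\le z$. Since $\log z_0=\Theta(w^2)$, we have $w=\Theta(\sqrt{\log z})$. The set
$$S=\{f(g^i(0),t)\mid t\in S_0,\ 0\le i<\lfloor z/z_0\rfloor\}$$
has at least $z2^w/(486w)$ elements and has the required property. $\square$

**Theorem 13.** *Let $j,k\ge2$.*

(1) *For every large $z$ there is an alphabet with $a=O(z)$ over which every learner for $jk\text{-CT}^*$ needs $z^k2^{\Omega(\sqrt{\log z})}/\varepsilon$ examples, even when $n\le kz$.*

(2) *There is a fixed alphabet over which every learner for $jk\text{-CT}^*$ needs $\Omega(n^k/\varepsilon)$ examples.*

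(3) *If the size of body atoms, the number of body literals, or the number of head literals is unbounded, then every learner needs $2^{\Omega(m)}$ examples over some alphabet with $O(m)$ symbols.*

*All three statements hold for targets without equations.*

**Proof.** In each case we apply Lemma 11.

(1) Use the functors $0,g,f$ and unary predicates $p,q_1,\dots,q_z$. Take $S$ from Lemma 12. Choose distinct facts $A_{r,i}$ of the form $p(g^\ell(0))$, for $1\le r\le k-2$ and $1\le i\le z$. For $t\in S$ and $y,i_1,\dots,i_{k-2}\in\{1,\dots,z\}$, pair the clause
$$p(t),A_{1,i_1},\dots,A_{k-2,i_{k-2}}\leftarrow q_y(X)$$
with the interpretation
$$\{q_y(X\theta_t)\}\cup\{p(t'\theta_t)\mid t'\in S,\ t'\ne t\}\cup\{A_{r,i}\mid i\ne i_r\}.$$
The interpretation has at most $kz$ facts. It falsifies its own clause, because $p(t\theta_t)$ is absent. In every other clause, either the body has no match or the unique match makes a head atom true. There are $z^{k-1}|S|$ pairs.

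(2) Fix $n+k$ facts of the form $p(g^\ell(0))$. For each $k$-subset $G$, pair the clause $G\leftarrow$ with the complement of $G$. There are $\binom{n+k}k$ pairs.

(3) For large body atoms, pair $\leftarrow p(t)$ with $\{p(t)\}$, for each ground term $t$ over $0,g,f$ of size below $m$. For the other two cases, take a set $P$ of $2m$ nullary predicates. Pair each $m$-subset $I$ with the clause $\leftarrow I$, or with the clause $(P\setminus I)\leftarrow$, respectively. $\square$

So at constant confidence, Corollary 9 is optimal up to a constant factor. As a function of $a+n$, the bound of Theorem 7 is optimal up to the value of $C$.

## 7. Learning theories with large bodies

By Theorem 13(3), large body atoms rule out efficient one-sided learning from positive examples. We now show that they are no obstacle to ordinary PAC-learning. The learner is given upper bounds $s\ge1$ on the number of target clauses and $m$ on the size of examples.

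Fix a sample of $N$ labelled examples. A *description* consists of the following data.

- A subset $V$ of $v$ fixed variables, and numbers $b,h$ with $b+h\le k$.
- A nonempty sequence of at most $v+1$ ground substitutions for $V$, each accompanied by a list of $b$ facts. Let $Y$ be its set of free variables.
- $h$ sequences $c_1,\dots,c_h$ of at most $v+1$ pairs $(\theta,A)$, where $\theta$ is a ground substitution for $Y$ and $A$ is a fact or $\top$.

Each ground term and fact is specified by a pointer to an occurrence in the sample.

A description is *valid* if the $c_r$ are traces, and there is a list $B$ of atoms with $\mathrm{vars}(B)=Y$ that each of the given substitutions maps to its accompanying list. By Lemma 4, $B$ is then unique and computable in polynomial time. We call $\mathrm{cl}(B;c_1,\dots,c_h)$ a *candidate*. It is a theory in $k\text{-CT}_v$. For some constant $q=q(k,v)$, each description has at most $q$ pointers, and there are at most $(2Nm)^q$ descriptions.

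> **Learn-Large-Clauses**$(k,v,s,m,\varepsilon,\delta)$
>
> 1. Draw $N=\left\lceil C'\frac s\varepsilon\log^2\frac{2sm}{\varepsilon\delta}\right\rceil$ labelled examples, for a large constant $C'=C'(k,v)$.
> 2. List the candidates that are true in all positive examples.
> 3. $T:=\emptyset$
> 4. while some negative example is a model of $T$ do
>    - add to $T$ a listed candidate that rejects the most such examples
> 5. return $T$

Fig. 2. Learning $k\text{-CT}_v$ from positive and negative examples.

**Theorem 14.** *Learn-Large-Clauses is a PAC-learning algorithm for $k\text{-CT}_v$. It uses $O\big(\frac s\varepsilon\log^2\frac{2sm}{\varepsilon\delta}\big)$ examples, whatever the alphabet and the sizes of the target's atoms. Its time is polynomial in $s$ and the parameters of Section 3.*

**Proof.**

(1) *Every target clause that is false in some example agrees with a candidate on the whole sample.* Let the clause be $G\leftarrow B$. Consider the substitutions $\theta$ with $B\theta\subseteq I$ for some example $I$. Select one, and keep appending one that does not respect the current $\sigma$ while this is possible. By Lemma 4(c), at most $v+1$ are selected.

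All these substitutions respect the final $\sigma$. Thus an example that falsifies $G\leftarrow B$ also falsifies $G\sigma\leftarrow B\sigma$. The converse holds because the latter clause is an instance of the former. Moreover $\mathrm{vars}(B\sigma)=Y$, and each selected $\theta$ maps $B\sigma$ to the facts $B\theta$. So $B\sigma$ is the body described by these data.

Now consider the tests $(\theta,I)$ with $I$ in the sample and $B\sigma\theta\subseteq I$. For each literal $L_r$ of $G\sigma$, start with an empty trace $c_r$. While $L_r$ passes one of these tests that $c_r$ fails, append $(\theta,\bar L_r\theta)$. By Lemma 6(b) and (d), this stops within $v+1$ steps, and $L_r$ fits $c_r$. By Lemma 6(a), $L_r$ and $c_r$ then pass exactly the same tests among those considered. All terms and facts used occur in the sample, so $\mathrm{cl}(B\sigma;c_1,\dots,c_h)$ is the required candidate.

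(2) *A short consistent hypothesis is found in polynomial time.* By (1), at most $s$ listed candidates suffice to reject all negative examples. Each iteration therefore rejects at least a $1/s$ fraction of those remaining. There are at most $r=\lfloor s\ln N\rfloor+1$ iterations. There are polynomially many candidates, and each can be built and evaluated in polynomial time.

(3) *The hypothesis is accurate.* Fix a list of at most $r$ descriptions, regarding their pointers as pairs of indices. The theory it defines, if any, depends on at most $qr$ examples. The other examples are independent of these. So the probability that this theory has error above $\varepsilon$ and is consistent with the sample is at most $e^{-\varepsilon(N-qr)}$.

There are at most $(4Nm)^{qr}$ lists. The failure probability is thus at most $\delta$ provided
$$\varepsilon N\ge qr\,(1+\ln(4Nm))+\ln(1/\delta).$$
With $\Lambda=\log\frac{2sm}{\varepsilon\delta}$, the left side is at least $C's\Lambda^2$ and the right side is $O(s(\Lambda+\log C')^2)$. The inequality holds for large $C'$. $\square$

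Removing either remaining bound would give a polynomial-time learner for DNF. With $v=0$ and unbounded $k$, the class contains propositional CNF. For $k=1$ and unbounded $v$, use the usual encoding of an assignment as $\{p([x_1,\dots,x_\ell])\}$. Each conjunction of a DNF becomes a clause $\leftarrow p([t_1,\dots,t_\ell])$, with distinct variables in the unconstrained positions. The theory then rejects exactly the satisfying assignments. DNF is not efficiently learnable, by any efficiently evaluable hypotheses, under the random K-SAT assumption of [7].

## 8. Related work and conclusions

The closest result is that of De Raedt and Džeroski [9]. They point out that their size bound restricts the arity of head predicates, whereas results in the normal setting of inductive logic programming do not. Theorem 7 removes this restriction, together with the restriction on the depth of head terms. For targets known to lie in $jk$-CT, their algorithm keeps the advantage of a sample bound independent of $n$.

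Semantically, Fig. 1 is the closure algorithm of Natarajan [22]. Its optimal sample bound in terms of VC-dimension is due to Darnstädt [8], and Ben-David et al. [5] have recently characterized proper positive-only learning. These general results neither bound the relevant dimension for $jk\text{-CT}^*$ nor compute the closure. Those are the two contributions behind Theorem 7. The dimension bounds of Arias and Khardon [2] depend on the numbers of clauses and terms in a theory, both unbounded here.

Khardon [18] and Arias and Khardon [1] learn classes of Horn theories with long clauses, and Arimura et al. [3] learn unions of tree patterns. All use membership and equivalence queries. Without queries, Miyano et al. [21] learn hereditary elementary formal systems with bounded numbers of clauses and of variable *occurrences*. Kearns and Pitt [17] allow repeated variables in string patterns, but restrict the distribution. Theorem 14 allows any number of clauses, any number of repetitions and any distribution. Recent work on finite bases of constraints [16] and on learning to reason from partial interpretations [14] concerns function-free languages.

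Several of our tools are borrowed. Lemma 4 combines Plotkin's generalization procedure [23] with the dimension theory of term equations of Lassez et al. [19]. The ground case of our problem is close to Blum's infinite attribute model [6]. For $v=0$, Lemma 8 is a weak form of the skew Bollobás inequality [13], which gives $d\le\binom{n+h}h$. The marking of slots follows the sunflower argument of Erdős and Rado [11]. The stopping rule is an on-line to batch conversion in the style of Littlestone [20]. Parts (2) and (3) of the last proof are greedy covering [15] and sample compression [12]. We are not aware of earlier versions of Lemma 10, Lemma 12, or Lemma 8 with variables.

The definition of $jk$-CT bounds the number and size of body literals and the number and size of head literals. For one-sided learning from positive examples, exactly one of these four bounds, the size of head literals, can be dropped. We have not optimized the running time, whose exponent in $m$ is $O(jk^2)$ in our analysis. It remains open whether it can be reduced to $O(k)$, in line with the number of examples.
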